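# How Far the Graphtron Can Be Improved: Sharp Mistake Bounds on a Growing Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This report studies the *graphtron* of Pelckmans and Suykens on the two-class stochastic block model. The nodes arrive in the worst order, and the learner sees only the subgraph that has arrived. Let $p>q$ be the edge probabilities and $B$ their Bhattacharyya distance. There are two results. (a) If $nB\to\infty$ and $p$ stays away from 1, the optimal expected number of mistakes is $(1+o(1))\ln(nB)/B$. The graphtron makes asymptotically at most twice as many, and a randomized variant attains the optimum. (b) For fixed $0<q<p<1$, the graphtron is asymptotically optimal among deterministic algorithms if and only if $p+q\ge1$. As $p+q\uparrow1$ with $p-q$ fixed, the best relative saving is $\exp(-(\kappa+o(1))/(1-p-q))$ for an explicit $\kappa$.

## 1. Introduction

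Members of a growing network often have to be classified as they join, using only their links to earlier members. The graphtron (Pelckmans & Suykens, 2008) suits this task: it remembers the nodes on which it erred, and lets those adjacent to the newcomer vote. Its analysis shows that the mistakes span at most twice as many edges as the true labeling cuts. Fakcharoenphol and Kijsirikul (2008) observed that this says nothing when the mistakes form an independent set. We ask how much can be gained by any other algorithm that receives the same information.

Most guarantees for online graph labeling are stated through the cut. It is multiplied by the resistance diameter in (Herbster & Pontil, 2007), combined with the independence number in (Brautbar, 2009), and weighted by effective resistances in (Cesa-Bianchi et al., 2013). The last paper also proves a lower bound, for labelings chosen by the adversary. On a block model (Holland et al., 1983) with $p$ and $q$ of the same order, even the resistance-weighted cut is of order $n$. In the block model literature, the optimal error with the whole graph in view is known (Zhang & Zhou, 2016), and growth in random order is studied in (Wu et al., 2021). We know of no earlier sharp bound for adversarial order. It turns out that the graphtron's inequality, applied inside the set of mistakes, is then within a factor two of the best possible.

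Let the labels $y_1,\dots,y_n\in\{-1,1\}$ be independent and uniform. Given the labels, the edge indicators $a_{ij}$ are independent, with law $P_+=\mathrm{Ber}(p)$ if $y_i=y_j$ and $P_-=\mathrm{Ber}(q)$ otherwise. Put
$$B=-\ln\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big),\qquad L=\ln(nB).$$
The parameters may depend on $n$. **Throughout, $0<q<p\le1-c$ for a constant $c>0$, and $nB\to\infty$.** In particular $B$ is bounded. We write whp for "with probability tending to 1".

Each node arrives once. The learner sees its name and its edges to earlier nodes, predicts, and is told the label. It may know $n,p,q$, and has unlimited time and memory. For a learner $A$ and a sequence $w$ of distinct nodes, let $\mathrm{err}_A(w)$ be the number of mistakes on $w$, averaged over the coins of $A$. We study
$$W(A)=\max_w\ \mathrm{err}_A(w),$$
which is a function of the labeled graph. The order may thus depend on the graph, the labels and the learner, but not on the coins.

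The proofs use the quantities
$$\mu=\tfrac12\ln\frac pq,\quad \nu=\tfrac12\ln\frac{1-q}{1-p},\quad \lambda=\mu+\nu,\quad r=e^B\sqrt{pq},\quad g=\nu-\lambda r.$$
With $R=\mathrm{Ber}(r)$, substitution gives
$$P_\tau(a)=R(a)\,e^{-B+\tau(\lambda a-\nu)},\qquad \tau=\pm1,\ a\in\{0,1\}.\tag{1}$$
Hence, for $0<r'<1$,
$$\mathrm{KL}(\mathrm{Ber}(r')\|P_\tau)=B+\mathrm{KL}(\mathrm{Ber}(r')\|R)-\tau(\lambda r'-\nu).\tag{2}$$
At $r'=r$ this equals $B+\tau g$, so $|g|\le B$. For a set $S$ of $s$ nodes, of which $s_\pm$ have label $\pm1$, it follows that
$$\sum_{i<j\in S}\mathrm{KL}(R\|P_{y_iy_j})\le\frac{Bs^2+g(s_+-s_-)^2}{2}\le B(s_+^2+s_-^2).\tag{3}$$
Finally, $\sqrt{pq}\,\sinh\mu=\sqrt{(1-p)(1-q)}\,\sinh\nu=(p-q)/2$, so
$$g=(1-r)\nu-r\mu=\frac{e^B(p-q)}2\Big(\frac{\nu}{\sinh\nu}-\frac{\mu}{\sinh\mu}\Big).\tag{4}$$
Since $x/\sinh x$ decreases, $g$ has the sign of $\mu-\nu$, which is the sign of $1-p-q$.

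## 2. Randomized Graphtron Algorithm

The graphtron predicts the sign of $f_i=\sum_{j\in M}a_{ij}y_j$, where $M$ holds its earlier mistakes. Ties count as mistakes. Algorithm 1 adds a margin and a randomized prediction, both standard devices in online learning (Cesa-Bianchi & Lugosi, 2006).

---
**Algorithm 1** Randomized graphtron

**Input:** margin $\gamma>0$; start with $S=\emptyset$.

For each arriving node $i$:

1. Compute $f_i=\sum_{j\in S}a_{ij}y_j$.
2. Predict $+1$ with probability $(1+f_i/\gamma)/2$, clipped to $[0,1]$.
3. Receive $y_i$, and add $i$ to $S$ if $y_if_i<\gamma$.

---

**Definition 1 (Surplus)** *The surplus of a set $S$ is $D(S)=\sum_{i<j\in S}a_{ij}y_iy_j$. It is the number of edges inside $S$ minus twice the number of cut edges inside $S$.*

The first claim below is the lemma of Pelckmans and Suykens, applied to the subgraph induced by $M$.

**Lemma 1 (Surplus Bound)** *On every graph, the graphtron has $D(M)\le0$. The final set $S$ of Algorithm 1 has $D(S)\le\gamma|S|$, and that algorithm makes at most $|S|/2-D(S)/(2\gamma)$ mistakes in expectation.*

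*Proof:* Storing $i$ adds $y_if_i$ to the surplus, which gives both bounds on $D$. Algorithm 1 never errs on a node that it does not store. On a stored node it errs with probability at most $(1-y_if_i/\gamma)/2$. Sum over $S$. □

**Theorem 1 (Upper Bounds)** *Whp the graphtron has $W\le(2+o(1))L/B$. With $\gamma=L/\lambda$, whp Algorithm 1 has $W\le(1+o(1))L/B$ and stores at most $(4+o(1))L/B$ nodes in every order.*

*Proof:* Let $|S|=s\ge1$. By (1), and since $\sum_{i<j\in S}y_iy_j\ge-s/2$,
$$\mathbb E\big[e^{-\lambda D(S)}\mid y\big]=\exp\Big(-B\tbinom s2-\nu\sum_{i<j\in S}y_iy_j\Big)\le\exp\Big(-B\tbinom s2+\frac{\nu s}2\Big).$$
There are at most $(en/s)^s$ such sets. By Markov's inequality, except with probability $\sum_{s\ge1}e^{-s\sqrt L}=o(1)$, every nonempty $S$ satisfies
$$\lambda D(S)\ge B\tbinom s2-\nu s/2-s\ln(en/s)-s\sqrt L.$$
Put $x=Bs$, so that $\ln(n/s)=L-\ln x$. Since $x\ln x\ge-1$ and $B,\nu$ are bounded,
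$$\lambda B\,D(S)\ge x^2/2-L'x-1,\qquad L'=L+\sqrt L+O(1).$$
Thus $D(S)\le0$ implies $x\le(2+o(1))L$, and $D(S)\le\gamma s$ implies $x\le(4+o(1))L$. By Lemma 1, the expected number of mistakes of Algorithm 1 is at most
$$\frac1B\max_x\frac{(L+L')x-x^2/2+1}{2L}=(1+o(1))\frac LB.\qquad\square$$

## 3. Lower Bound for All Algorithms

The adversary will present about $2L/B$ nodes whose edges look independent of their labels. To find them, we combine a truncated second moment with a concentration step, as Frieze (1990) did for independent sets. Looking for an induced subgraph with one node in each block of a partition also appears in (Feige & Grinberg, 2020).

**Definition 2 (Transversal)** *For $m\le2L/B$, fix $m$ disjoint blocks of $N=\lfloor n/m\rfloor$ nodes. A transversal $v=(v_1,\dots,v_m)$ takes $v_t$ from block $t$. It induces a labeled graph $H_v$ on $[m]$, whose law we denote by $P$. A subscript $S$ on a measure denotes its marginal on the labeled subgraph induced by $S\subseteq[m]$.*

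For large $n$ we have $N\ge e^L/(4L)$.

**Lemma 2 (Embedding)** *Let $u\ge0$ and $\varepsilon,\rho>0$. For each transversal $v$, let $Q_v$ be a measure on labeled graphs on $[m]$, of mass in $[\rho,1]$, such that*
$$Q_{v,S}\le e^{u+(1-\varepsilon)L|S|}P_S\quad\text{pointwise, for all }S.$$
*For large $n$, some $v$ has $Q_v(H_v)>0$ with probability at least $\rho^2\exp(-u-4Lme^{-\varepsilon L})$.*

*Proof:* Let $Z$ be the average of $Z_v=Q_v(H_v)/P(H_v)$ over all transversals. Then $\mathbb EZ\ge\rho$. Suppose $v$ and $v'$ agree exactly on $S$. Given their common labeled subgraph $h$, the graphs $H_v$ and $H_{v'}$ are independent, and $\mathbb E[Z_v\mid h]=Q_{v,S}(h)/P_S(h)$. Hence $\mathbb EZ_vZ_{v'}\le e^{u+(1-\varepsilon)L|S|}$. Two uniform transversals agree in each position independently with probability $1/N$, so
$$\mathbb EZ^2\le e^u\big(1+e^{(1-\varepsilon)L}/N\big)^m\le\exp(u+4Lme^{-\varepsilon L}).$$
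Now use $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. □

**Theorem 2 (Lower Bound)** *Every learner $A$, randomized or not, has $W(A)\ge(1-o(1))L/B$ whp.*

*Proof:* Fix $0<\varepsilon<1/3$ and put $m=\lfloor2(1-3\varepsilon)L/B\rfloor$, which tends to infinity. Let $Q$ be the law on labeled graphs on $[m]$ with uniform labels and edges of law $R$, all independent.

*Step 1: the marginals of $Q$.* By (1),
$$\ell(S):=\ln\frac{Q_S}{P_S}=\sum_{i<j\in S}(B-X_{ij}),\qquad X_{ij}=y_iy_j(\lambda a_{ij}-\nu).$$
Under $Q$, whp neither label occurs more than $(1+\varepsilon)m/2$ times. Condition on such labels. For $|S|=s$, (3) gives
$$\mathbb E\ell(S)\le(1+\varepsilon)Bms/2\le(1-2\varepsilon)Ls.$$

The $X_{ij}$ are now independent, and $\mathbb Ee^{\pm X_{ij}}=e^B$ by (1). For $0\le\theta\le1$ we have $e^{\theta z}\le1+\theta z+2\theta^2(\cosh z-1)$. Therefore
$$\mathbb Ee^{-\theta(X_{ij}-\mathbb EX_{ij})}\le e^{2\theta^2(e^B-1)}\le e^{c_0\theta^2B}$$
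for a constant $c_0\ge1$. Take $\theta=\varepsilon/(2c_0)$ and $c_1=\varepsilon^2/(4c_0)$. Since $B\binom s2\le Ls$,
$$\Pr\big(\ell(S)>u+(1-\varepsilon)Ls\big)\le e^{-c_1Ls-\theta u}.$$
The sum over all $S$ is at most $\exp(me^{-c_1L}-\theta u)$. Choose $u=me^{-c_1L}/\theta+\sqrt m=o(m)$. Then whp under $Q$,
$$\ell(S)\le u+(1-\varepsilon)L|S|\quad\text{for all }S.\tag{5}$$

*Step 2: hardness that survives deletions.* Choose a constant $0<\eta<\varepsilon$ so that $[m]$ has at most $e^{\varepsilon^2m}$ subsets of size at most $\eta m$. Call $v$ *hard* if every subsequence $w$ obtained by deleting at most $\eta m$ nodes satisfies
$$\mathrm{err}_A(w)\ge|w|/2-\varepsilon m.$$
This property depends only on $v$ and $H_v$.

Write $\mathrm{err}_A(w)=|w|/2-\frac12\sum_ty_tz_t$, where $z_t\in[-1,1]$ is the mean prediction at step $t$ of $w$. Under $Q$, the label $y_t$ is independent of all edges and all earlier labels, and these determine $z_t$. By Azuma's inequality, a given $w$ fails with probability at most $e^{-2\varepsilon^2m}$. So $v$ is hard with $Q$-probability at least $1-e^{-\varepsilon^2m}$.

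Let $Q_v$ be $Q$ restricted to the event that $v$ is hard and (5) holds. Lemma 2 applies with $\rho=1/2$. Hence the block model contains a hard transversal with probability at least $e^{-o(m)}$.

*Step 3: amplification.* Generate the graph from the labels and, for each pair, two independent bits of laws $P_+$ and $P_-$, of which the labels select one. Form $m$ independent coordinates. Coordinate $t$ holds the labels of block $t$ and the bits between block $t$ and earlier blocks. Let $\varphi$ be the least number of coordinates that must be changed for a hard transversal to exist.

Changing one coordinate changes $\varphi$ by at most 1. So each tail $\Pr(\pm(\varphi-\mathbb E\varphi)\ge x)$ is at most $e^{-2x^2/m}$ (McDiarmid, 1989). Since $\Pr(\varphi=0)\ge e^{-o(m)}$, we get $\mathbb E\varphi=o(m)$, and then $\varphi\le\eta m$ whp.

Take a hard transversal of the changed graph and delete its nodes in the changed blocks. The remaining sequence $w$ induces the same labeled subgraph in both graphs. Hence, in the original graph,
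$$W(A)\ge(1-\eta)m/2-\varepsilon m\ge(1-3\varepsilon)m/2.$$
Let $\varepsilon\to0$. □

For example, let $p\to0$. Then $B\sim(\sqrt p-\sqrt q)^2/2$, and the optimal number of mistakes is asymptotic to $2L/(\sqrt p-\sqrt q)^2$. If $p=(1+\xi)q$ for a small constant $\xi$, the hard sequence is longer than every independent set by a factor of order at least $\xi^{-2}$. So the lower bound is not explained by independent sets.

## 4. Deterministic Algorithms

In this section **$0<q<p<1$ are fixed**, so $L=\ln n+O(1)$.

**Definition 3 (Saving)** *The saving $\Delta(p,q)$ is the supremum of all $x$ for which some deterministic learner has $W\le(1-x)\,2L/B$ whp.*

Theorem 1 gives $\Delta\ge0$. For lower bounds on $W$ we contradict every prediction, as in (Littlestone, 1988). The difficulty is to find the resulting labeled graph inside the block model.

**Definition 4 (Forcing Rule)** *Write $Y_t=y_1+\dots+y_t$. A forcing rule of length $m$ gives probabilities $r_{jt}$, for $j<t\le m$, as functions of $t$, $y_j$ and $Y_{t-1}$. At step $t$ it draws the edges $a_{jt}\sim\mathrm{Ber}(r_{jt})$ independently, and then picks $y_t$ so that the learner errs. The cost of $S\subseteq[m]$ is*
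$$K(S)=\sum_{j<t\in S}\mathrm{KL}\big(\mathrm{Ber}(r_{jt})\|P_{y_jy_t}\big).$$

**Lemma 3 (Forcing)** *Let $A$ be deterministic and let $B'\ge B$ be a constant. Suppose there are forcing rules of every large length $m$, with all $r_{jt}$ in a fixed compact subinterval of $(0,1)$, such that against $A$*
$$K(S)\le(B'+o(1))\,m|S|/2\quad\text{for all }S$$
*with probability $1-o(1)$ as $m\to\infty$, uniformly in $n$ and the node names. Then $W(A)\ge(2-o(1))L/B'$ whp.*

*Proof:* Fix $0<\varepsilon<1/4$ and take $m=\lfloor2(1-4\varepsilon)L/B'\rfloor$. Run the rule with the names of a transversal $v$. For nonempty $S$ and $\tau\in\{\pm1\}^S$ put
$$\ell(S,\tau)=\sum_{j<t\in S}\ln\frac{\mathrm{Ber}(r_{jt})(a_{jt})}{P_{\tau_j\tau_t}(a_{jt})}.$$
Subtracting the conditional mean of each term leaves a martingale with at most $|S|^2$ bounded increments. By Azuma's inequality it exceeds $\varepsilon L|S|$ with probability $e^{-\Omega(L^2)}$. There are at most $3^m=e^{O(L)}$ pairs $(S,\tau)$, and for $\tau=y_S$ the conditional means sum to $K(S)$. So whp
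$$\ell(S,y_S)\le(1-2\varepsilon)L|S|\quad\text{for all }S.$$
Let $Q_v$ be the law of the generated labeled graph, restricted to this event.

Fix $S$ of size $s$, a labeled graph $h$ on $S$, and one of the at most $m^s$ values of $(Y_{t-1})_{t\in S}$. These data determine the $r_{jt}$ inside $S$, and hence $\ell=\ell(S,y_S)$. Conditioning successively on the past before each step $t\in S$, their probability is at most
$$\prod_{j<t\in S}\mathrm{Ber}(r_{jt})(a_{jt})=2^se^{\ell}P_S(h).$$
Thus $Q_{v,S}\le(2m)^se^{(1-2\varepsilon)Ls}P_S\le e^{(1-\varepsilon)Ls}P_S$ for large $n$. Apply Lemma 2 with $u=0$ and $\rho=1-o(1)$. As $m=O(L)$, whp $A$ errs on all $m$ nodes of some transversal. Let $\varepsilon\to0$. □

**Theorem 3 (Dichotomy)** *For fixed $0<q<p<1$:*

1. *The graphtron has $W=(2+o(1))L/B$ whp.*
2. *If $p+q\ge1$, then $\Delta=0$.*
3. *If $p+q<1$, then $0<\Delta\le1-B/C$, where $C=B+\mathrm{KL}(\mathrm{Ber}(\nu/\lambda)\|R)$ is the Chernoff information of $P_+$ and $P_-$.*

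*Proof:* *Part 1.* Use $r_{jt}=r$. All $m$ nodes are mistakes, so Lemma 1 gives
$$0\ge D([m])=\frac r2(Y_m^2-m)+\sum_{j<t}(a_{jt}-r)y_jy_t.$$
For each fixed labeling, Hoeffding's inequality shows that the last sum is below $-m^{3/2}$ with probability at most $e^{-4m}$. A union bound over labelings gives $Y_m=o(m)$ whp. By (3), $K(S)\le B(m+|Y_m|)|S|/2$. Apply Lemma 3 with $B'=B$, and Theorem 1.

*Part 2.* Use the same rule. Now $g\le0$, so (3) gives $K(S)\le B|S|^2/2$ whatever the learner does. Apply Lemma 3.

*Part 3.* With $r_{jt}=\nu/\lambda$, every pair costs exactly $C$ by (2). Lemma 3 gives $\Delta\le1-B/C$.

It remains to construct a better learner. Put $\sigma^2=\lambda^2r(1-r)$. The even and odd parts of $\Lambda(\theta)=\ln\mathbb E_Re^{\theta(\lambda a-\nu)}$ satisfy, on $[-1,1]$,
$$\Lambda_e(\theta)=\sigma^2\theta^2/2+O(\theta^4),\qquad\Lambda_o(\theta)=-g\theta+O(|\theta|^3).$$
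The constants are uniform for $p,q$ in a compact subset of $(0,1)$.

Given $\theta_1,\dots,\theta_m\in[0,1]$, define thresholds $h_j=-\sum_{j<t\le m}\Lambda_o(\theta_t)$. The learner stores only its set $M$ of mistakes. When $|M|=t-1$, it predicts $+1$ on node $i$ exactly if
$$z_t:=\sum_{j\in M}y_j(\lambda a_{ij}-\nu)\ge h_t.$$

If this learner makes $m$ mistakes, then it errs on all these nodes when they are presented alone. Fix a sequence of $m$ nodes. A mistake at step $t$ implies
$$y_t(z_t-h_t)=-|z_t-h_t|\le\theta_t(z_t-h_t).$$
Let $Q$ be as in the proof of Theorem 2. By (1), $P/Q=\exp(-B\binom m2+\sum_ty_tz_t)$. So the probability of $m$ consecutive mistakes is at most
$$e^{-B\binom m2}\,\mathbb E_Q\exp\Big(\sum_t\theta_tz_t+\sum_t(y_t-\theta_t)h_t\Big).$$
Given the labels, the edges are independent, and
$$\ln\mathbb E_Q\big[e^{\sum_t\theta_tz_t}\mid y\big]=\sum_{j<t}\Lambda(\theta_ty_j)=\sum_{j<t}\Lambda_e(\theta_t)-\sum_jy_jh_j.$$
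The labels cancel, leaving the bound
$$\exp\Big(-B\tbinom m2+\sum_{j<t}\big[\Lambda_e(\theta_t)+\theta_j\Lambda_o(\theta_t)\big]\Big).\tag{6}$$

Let $0<\beta\le1$, $T>0$ and $\delta=e^{-T}$. Take $\theta_t=\beta\delta m/t$ for $t\ge\delta m$, and $\theta_t=0$ otherwise. The sum in (6) is a Riemann sum, equal to $(-F+o(1))m^2$, where
$$F=-\int_\delta^1\Big[x\,\Lambda_e\Big(\frac{\beta\delta}x\Big)+\beta\delta\ln\frac x\delta\;\Lambda_o\Big(\frac{\beta\delta}x\Big)\Big]dx=\frac{\beta^2\delta^2}2\big[T(gT-\sigma^2)+O(\beta^2)\big].\tag{7}$$
The error term is uniform in $T$, because $\int_1^\infty(1+\ln x)x^{-3}dx<\infty$.

Since $g>0$, we can choose $T>\sigma^2/g$ and then $\beta$ so small that $F>0$. For any fixed $\varepsilon>0$, take $m=\lceil2(1+\varepsilon)L/(B+2F)\rceil$. A union bound over the at most $n^m$ sequences gives $W<m$ whp. Hence
$$\Delta\ge\frac{2F}{B+2F}>0.\qquad\square\tag{8}$$

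Near the line $p+q=1$, the saving of this learner is exponentially small. The next theorem shows that its exponent is the right one.

**Theorem 4 (Size of the Saving)** *Fix $d=p-q\in(0,1)$ and put $\alpha=\operatorname{artanh}d$. As $p+q\uparrow1$,*
$$\ln\frac1{\Delta(p,q)}\ \sim\ \frac{2\sigma^2}g\ \sim\ \frac{2\alpha^2(1-d^2)}{(\alpha-d)(1-p-q)}.$$

*Proof:* We have $\mu=\operatorname{artanh}\frac d{p+q}$ and $\nu=\operatorname{artanh}\frac d{2-p-q}$. Thus $r\to1/2$, $\lambda\to2\alpha$, $\sigma^2\to\alpha^2$ and $e^{-B}\to\sqrt{1-d^2}$. Expanding (4) to first order gives
$$g\sim(1-p-q)\frac{\alpha-d}{1-d^2},$$
which proves the second equivalence. Fix $0<\varepsilon<1$.

*The learner.* In (7) take $T=(1+\varepsilon)\sigma^2/g$ and $\beta=1$. Then $T(gT-\sigma^2)=\varepsilon\sigma^2T\to\infty$, so eventually $F\ge e^{-2T}$. By (8),
$$\ln(1/\Delta)\le2(1+\varepsilon)\sigma^2/g+O(1).$$

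*The adversary.* By (3), a learner can raise the cost of the constant rule only by unbalancing the labels. We counter this by letting the edge probabilities follow the imbalance. Put
$$b=\frac{1+\varepsilon}{\sigma^2},\qquad\delta=e^{-(1-\varepsilon)/(bg)},\qquad t_0=\lceil\delta m\rceil,\qquad\frac1{k_t}=\frac1g-b\ln\frac mt\quad(t_0\le t\le m).$$
Then $g\le k_t\le g/\varepsilon$, and for $t>t_0$,
$$k_{t-1}-k_t=b\,k_{t-1}k_t\ln\frac t{t-1}\ge\frac{bk_t^2}t.\tag{9}$$
Use the forcing rule
$$r_{j,t+1}=r\quad(t\le t_0),\qquad r_{j,t+1}=r+\frac{k_tY_ty_j}{\lambda t}\quad(t>t_0).$$
Each perturbation $z=r_{j,t+1}-r$ has $|z|\le g/(\varepsilon\lambda)$, which tends to 0. So for $p+q$ close enough to 1, all of the following hold:

- $\mathrm{KL}(\mathrm{Ber}(r+z)\|R)\le b\lambda^2z^2/2$ for every such $z$;
- every pair costs between $0.9B$ and $1.1B$, by (2);
- $g\le\varepsilon/2$ and $B':=B+\delta^2\le1.1B$.

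Write the total cost of the pairs $(j,t+1)$, $j\le t$, as $tB+E_t$. For $t\le t_0$, (2) gives $E_t=gy_{t+1}Y_t$. Since $2y_{t+1}Y_t=Y_{t+1}^2-Y_t^2-1$, these terms sum to at most $gY_{t_0+1}^2/2$.

For $t>t_0$ put $\Phi_t=(k_{t-1}-g)Y_t^2/2\ge0$. By (2) and (9),
$$E_t\le\frac{bk_t^2Y_t^2}{2t}-(k_t-g)\,y_{t+1}Y_t\le\Phi_t-\Phi_{t+1}+\frac{k_t-g}2.$$
The sum telescopes, so for every sequence of labels
$$\sum_tE_t\le\frac{k_{t_0}Y_{t_0+1}^2}2+O(m)\le\frac{\delta^2m^2}4+O(m).$$
Hence $K([m])\le B'm^2/2$ for large $m$.

Now let $|S|=s$. If $s\le m/2$, then $K(S)\le1.1Bs^2/2\le B'ms/2$. If $s>m/2$, the pairs not inside $S$ cost at least
$$0.9B\,(m-s)(m+s-1)/2\ge B'm(m-s)/2,$$
so again $K(S)\le B'ms/2$. Lemma 3 applies to every deterministic learner, and gives $\Delta\le1-B/B'\le\delta^2/B$. Therefore
$$\ln(1/\Delta)\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{2\sigma^2}g-O(1).$$
Let $\varepsilon\to0$. □

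## 5. Discussion

We list some consequences and limits of the results.

1. **Time and memory.** Algorithm 1 stores $O(L/B)$ nodes and inspects that many pairs per prediction. By Theorem 2, keeping the whole history and computing without limit does not improve even the leading constant.

2. **Knowledge of the model.** Algorithm 1 uses $n,p,q$ to set its margin. The graphtron has no parameter, yet it is within a factor $2+o(1)$ of every learner throughout the range considered. For fixed $p,q$ with $p+q\ge1$, it matches every deterministic learner that knows the model.

3. **The price of the order.** If the order is independent of the labeled graph, a likelihood ratio test against $t$ earlier nodes errs with probability at most $e^{-Bt}/2$, by the Bhattacharyya bound. This sums to $O(1/B)$. Adversarial order therefore costs a factor of order at least $\ln(nB)$.

4. **Scope.** The lower bounds concern growing graphs. They do not apply to a learner that can inspect nodes before they arrive, and we do not claim that the bad orders can be found efficiently. Theorems 3 and 4 are proved only for $p,q$ independent of $n$. Their sparse analogues, and the exact value of $\Delta$ for $p+q<1$, remain open.
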